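# Sharp Homophily Thresholds for Recurrent GNNs in Dynamic Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic homophily is the agreement between a node's next label and its neighbors' current labels. It was introduced to describe linear graph convolutions on one snapshot. We show that it sets an exact threshold for all recurrent message-passing networks, and we determine what static homophily adds. For a general class of sparse dynamic graphs, in which labels shape edges and edges shape labels, we define a dynamic homophily number $D$ and a static homophily number $S$. Recurrent graph neural networks (GNNs) that pass messages on the current snapshot can predict labels from arbitrarily weak features if $D>1$, and cannot if $D<1$. Keeping one old snapshot moves the threshold to $D+S^2=1$. Keeping $W$ snapshots moves it along an explicit continued fraction, whose limit is $D+S=1$. Node memory cannot replace old edges. In the dynamic stochastic block model, discarding old edges raises the required edge density by a factor of up to two. In another model it lowers the best AUROC from nearly $1$ to nearly $1/2$, even with unbounded states and history.

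## 1 INTRODUCTION

Homophily is the standard tool for explaining when GNNs work. Ito, Koutra and Wiens (2025) brought this tool to graphs that change over time. They defined dynamic homophily and related it to the AUROC of linear GCNs. In experiments on many architectures, they found that it tracks performance better than static homophily. They also asked for designs that withstand low dynamic homophily.

However, their theory covers one linear model on one snapshot. It does not say whether low dynamic homophily limits every recurrent GNN or only a poorly designed one. Nor does it say whether static homophily still matters, or what a network must remember in order to do better.

We answer these questions for weak node features, where prediction requires gathering evidence across the graph and across time. The deciding resource is the *lag* of a network: the number of past snapshots on whose edges it still passes messages. Our contributions are the following.

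- **Exact Thresholds at Every Lag.** We find the threshold for lag-$W$ GNNs for every $W$, assuming no particular edge model or label update rule (Theorem 3.3). At lag $0$ it depends on dynamic homophily alone. Static homophily enters at lag $1$.
- **Limits That Survive Unbounded Memory.** For ferromagnetic models the impossibility holds uniformly in time, even after each node has heard from the whole graph (Theorem 3.4).
- **The Cost of Discarding Edges.** We compute this cost exactly in the dynamic stochastic block model (Corollary 4.1). We also give a model in which one stored snapshot separates chance from nearly perfect prediction (Theorem 4.2).

## 2 PRELIMINARIES

We fix notation, define the networks, and state the prediction problem.

### 2.1 Notation

There are $n$ nodes. At time $t=0,1,\dots$ they form a graph $G_t$ and have hidden labels $y_t(i)\in\{\pm1\}$. As in Ito et al., the features are Gaussian:
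$$x_t(i)=\mu\, y_t(i)+N(0,1),$$
with independent noise. The initial labels are i.i.d. with law $\pi=(\pi_+,\pi_-)$, where $\pi_\pm>0$. We write $\phi(y)$ for $y$ standardized to mean $0$ and variance $1$ under $\pi$.

### 2.2 Recurrent Message-Passing GNNs

**Definition 2.1.** In a *GNN of lag $W$ and depth $L$*, each node holds a state, initially its identifier. At step $t$ node $i$ reads $x_t(i)$, and then $L$ rounds follow. In each round, $i$ receives the states of its neighbors in $G_{t-W},\dots,G_t$, tagged with the time of the edge, and updates its own state. It then outputs a score.

States may be arbitrarily large. The update and output maps are arbitrary, and may depend on $n$, $t$ and the data model. Lag $0$ therefore contains every "time-and-graph" architecture (Gao and Ribeiro, 2022) built from message-passing layers, such as GCRN (Seo et al., 2018).

### 2.3 Our Problem Setting: Prediction from Weak Features

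Let $o$ be a uniformly random node. Draw its score at step $t$ twice independently, once given $y_{t+1}(o)=+1$ and once given $y_{t+1}(o)=-1$. The AUROC is the probability that the first draw is larger, with ties counted as one half. Let
$$A_n(t;W,L,\mu)$$
be the supremum of the AUROC over all GNNs of lag $W$ and depth $L$. We ask whether, on large graphs, it stays away from $1/2$ as $\mu\to0$.

## 3 THEORETICAL ANALYSIS

We first state the assumptions and define the two homophily numbers. We then give the thresholds.

### 3.1 Setup

**Assumptions.**

- **(A1) Fresh contacts.** Given the past, $(G_t,y_{t+1})$ is drawn from a kernel $Q_n(\cdot\mid y_t)$ that is equivariant under permutations of the nodes.
- **(A2) Sparsity.** There is a random rooted graph $(\mathbb G,o)$, with current labels $u_j$ and next labels $v_j$, that has the following property. Whenever the positive fraction of $y_t$ tends to $\pi_+$, the empirical law of the labeled radius-$\ell$ balls of $(G_t,y_t,y_{t+1})$ converges in probability to the law of the labeled ball $\mathcal N_\ell$ of $\mathbb G$, for every $\ell$. Also $\mathbb E|\mathcal N_\ell|<\infty$.
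- **(A3) Neutrality.** Given the unlabeled graph $(\mathbb G,o)$, each $u_j$ and each $v_j$ has law $\pi$.

To refer to individual vertices of $\mathbb G$, we number them breadth first and break ties at random. Assumption (A3) says that the class proportions are in equilibrium and that local structure alone reveals no label.

For example, let $\pi$ be uniform, draw $G_t$ from a symmetric sparse block model, and apply any local update rule that treats the two labels symmetrically. Voter, majority and logit rules all qualify. Snapshots with cliques and short cycles are also allowed.

We control the AUROC through the *information* $I=\mathbb E\big[\mathbb E[\phi(\sigma)\mid O]^2\big]$ that an observation $O$ carries about a label $\sigma\sim\pi$.

**Lemma 3.1.** *The best AUROC for predicting $\sigma$ from $O$ lies between*
$$\frac12+\frac{I}{4\max(\pi_+,\pi_-)}\qquad\text{and}\qquad\frac12+\sqrt{\frac{I}{4\pi_+\pi_-}}.$$

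The proof is in Appendix A.1.

Let $\rho(\cdot,\cdot)$ denote correlation given $(\mathbb G,o)$. By (A3),
$$\rho(v_o,u_j)=\mathbb P(u_j=+1\mid v_o=+1,\mathbb G)+\mathbb P(u_j=-1\mid v_o=-1,\mathbb G)-1 .$$
This is the quantity $h^++h^--1$ of Ito et al., computed for the single position $j$. In the same way, $\rho(u_o,u_j)$ and $\rho(v_o,v_j)$ measure static homophily before and after the update.

**Definition 3.2 (Homophily numbers).** Let
$$D=\mathbb E\sum_{j}\rho(v_o,u_j)^2,\qquad S_0=\mathbb E\sum_{j\ne o}\rho(u_o,u_j)^2,\qquad S_1=\mathbb E\sum_{j\ne o}\rho(v_o,v_j)^2 .$$
We call $D$ the *dynamic homophily number* and $S=\sqrt{S_0S_1}$ the *static homophily number*.

We assume that the three sums are finite and that $D>0$.

### 3.2 Main Results

Define
$$r_0=0,\qquad r_{W+1}=S^2+\frac{D^2\,r_W}{1-r_W},\qquad \Lambda_W=D+r_W, \tag{1}$$
with $r_{W+1}=\infty$ if $r_W\ge1$. The first values are
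$$\Lambda_0=D,\qquad \Lambda_1=D+S^2,\qquad \Lambda_2=D+S^2+\frac{D^2S^2}{1-S^2}\quad(S<1).$$

**Theorem 3.3 (Threshold at every lag).** *Assume (A1)–(A3) and fix $W\ge0$.*

1. *If $\Lambda_W<1$, then for every $L$ there is a constant $C$ such that, for all $t$ and $\mu>0$,*
$$\limsup_{n\to\infty}A_n(t;W,L,\mu)\le\tfrac12+C\mu .$$
2. *If $\Lambda_W>1$, there is $c>0$ with the following property. For every $\mu\in(0,1]$ there is $L=O(\log(2/\mu))$ such that, for all $t\ge L$,*
$$\liminf_{n\to\infty}A_n(t;W,L,\mu)\ge\tfrac12+c .$$

*Moreover, if $D+S>1$ then $\Lambda_W>1$ for some $W$. If $D+S<1$ then $\Lambda_W<1$ for all $W$.*

The proof is in Appendices A.3 and A.4. The formula has a simple reading. Evidence crosses a snapshot with gain $D$, in either direction of time. It can also reverse direction by passing between two labels of the same time, with gain $S_0$ or $S_1$. At lag $0$ evidence only moves forward, so only $D$ matters. At lag $W$ it can make detours of up to $W$ steps into the past, and $r_W$ is the total gain of these detours.

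The theorem covers selection and influence together. Suppose nodes meet in pairs whose labels have correlation $\lambda$. Each node independently keeps its label with probability $a$, copies its partner with probability $b$, and otherwise draws a uniform label. Then
$$D=(a+b\lambda)^2+(b+a\lambda)^2,\qquad S=|\lambda|\,\big|(a^2+b^2)\lambda+2ab\big| .$$
In any model where contacts ignore labels, $S=0$, and $D\le1$ by Bessel's inequality. So influence alone never exceeds the threshold.

Part 1 lets $n$ grow before $t$. When $t\gg\log n$, a node with a large state can collect almost all the old data in the graph and process it globally. The next theorem shows that this does not help in ferromagnetic models.

Call a model *stable* if the expected distance between $\pi_+$ and the positive fraction of $y_t$ tends to $0$ as $n\to\infty$, uniformly in $t$. Call it *attractive* if, given $\mathbb G$, the labels $(u,v)$ on each ball form a marginal of a finite zero-field ferromagnetic Ising model, possibly after changing the signs of some labels. In that case $\pi$ is uniform.

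**Theorem 3.4 (Unbounded history).** *Suppose the model is also stable and attractive, and $\Lambda_W<1$. Then there is a finite $\chi$, depending only on $D,S_0,S_1,W$, such that for all $L$ and $\mu>0$,*
$$\limsup_{n\to\infty}\ \sup_{t\ge0}\ A_n(t;W,L,\mu)\le\tfrac12+\mu\sqrt\chi .$$

The proof, in Appendix A.5, gives $\chi$ explicitly.

With one layer per step, only immediate neighbors count, and we recover the statistic of Ito et al.

**Corollary 3.5 (One layer).** *Assume (A1)–(A3) with $d$-regular snapshots. Let $h^\pm_{\rm self}$ and $h^\pm_{\rm nb}$ be the limiting class dynamic homophily levels over self-loops and over proper neighbors. For $W=0$ and $L=1$, parts 1 and 2 of Theorem 3.3 hold (part 2 for all large $t$) with $\Lambda_0$ replaced by*
$$(h^+_{\rm self}+h^-_{\rm self}-1)^2+d\,(h^+_{\rm nb}+h^-_{\rm nb}-1)^2 .$$

The proof is in Appendix A.4. When the self and neighbor levels agree, the threshold is $(d+1)(2h^D-1)^2=1$, where $h^D=(h^++h^-)/2$ is the dynamic homophily.

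## 4 THE COST OF DISCARDING EDGES

We apply the theory to two questions. The proofs are in Appendix A.6.

### 4.1 (RQ1) What does a short lag cost in the standard model?

In the dynamic stochastic block model, $\pi$ is uniform and each label flips independently with probability $(1-\eta)/2$ per step, where $0<\eta<1$. Nodes $i$ and $j$ are joined at time $t$ with probability $d(1+\lambda y_t(i)y_t(j))/n$. Let $\kappa=d\lambda^2<1$, so that each snapshot alone is below the static detectability threshold.

**Corollary 4.1.** *There are thresholds*
$$1-\eta^2=\kappa_0>\kappa_1>\kappa_2>\cdots\ \longrightarrow\ \frac{1-\eta^2}{1+\eta^2}$$
*such that lag-$W$ GNNs succeed in the sense of Theorem 3.3 if $\kappa>\kappa_W$, and fail in the sense of Theorem 3.4 if $\kappa<\kappa_W$.*

*If $\eta=e^{-\gamma}$ with $\gamma\to0$ and $W\gamma\to w<\infty$, then $\kappa_W/\gamma\to1+z^2$, where $z\in(0,1]$ solves*
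$$\arctan z+wz=\pi/4 .$$

The limit of $\kappa_W$ is the offline threshold derived by Ghasemian et al. (2016). Lag-$0$ networks need $1+\eta^2$ times as many edges, which is nearly twice as many when labels drift slowly. Each stored snapshot strictly helps. For slow drift, storing one correlation time of edges ($w=1$) cuts the overhead from $100\%$ to about $16\%$.

### 4.2 (RQ2) How large can the loss in AUROC be?

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is a bounded-degree model satisfying (A1)–(A3), and a constant $C$, such that for every $\mu>0$:*
$$\limsup_{n\to\infty}\ \sup_{t\ge 0}A_n(t;0,L,\mu)\le\tfrac12+C\mu\quad\text{for all }L,$$
$$\liminf_{n\to\infty}\ \inf_{t\ge1}A_n(t;1,L,\mu)\ge1-3\varepsilon\quad\text{for some }L.$$

In this model nodes gather in weakly homophilous stars and copy the hub. The model has $D<1$ and a large $S$. No recurrent cell makes up for $D<1$, while one stored snapshot gives nearly perfect prediction.

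## 5 DISCUSSION AND CONCLUSION

The two kinds of homophily have separate roles. Dynamic homophily decides whether a recurrent network can amplify weak features. Static homophily decides how much it gains by returning to old edges. This gives a design rule for low dynamic homophily: when $D<1<D+S$, pass messages on the last $W$ snapshots as well, with $W$ read from (1).

The closest earlier result is that of Ghasemian et al. (2016), which Dall'Amico et al. (2020) extended to finitely many snapshots. Both concern offline inference in block models whose labels evolve independently of the graph. Wu et al. (2021) study streaming algorithms for arriving nodes with fixed labels. Gao and Ribeiro (2022) separate temporal architectures by expressive power, using the limits of the Weisfeiler–Lehman test. Our separation is statistical and persists when nodes have identifiers. On static sparse graphs, Baranwal et al. (2023) and Baranwal (2026) study optimal message passing and the value of depth. To our knowledge, thresholds for recurrent networks of a given lag were not known in any of these models.

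Our tools come from reconstruction on trees. They are the second-moment bound (Kesten and Stigum, 1966; Evans et al., 2000), its sharpness for weak observations (Janson and Mossel, 2004), and the passage from graphs to trees (Mossel et al., 2015). Theorem 3.4 relies on the correlation inequality of Ding et al. (2023). The factor of two in Corollary 4.1 parallels the low-signal ratio between smoothing and filtering found by Guo et al. (2005).

The analysis has limits. It treats two classes with known model parameters, and it leaves open the critical case $\Lambda_W=1$. Assumption (A1) excludes persistent edges, and (A3) excludes a growing epidemic. We prove impossibility uniformly in time only for stable attractive models.

## A PROOFS OF MAIN RESULTS

### A.1 Information and AUROC

*Proof of Lemma 3.1.* Let $p_\pm$ be the conditional densities of $O$, let $p$ be its marginal density, and let $M=\mathbb E[\phi(\sigma)\mid O]$. Then $p_\sigma=p\,(1+M\phi(\sigma))$ and $\phi(1)-\phi(-1)=(\pi_+\pi_-)^{-1/2}$. Hence
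$$I=\pi_+\pi_-\int\frac{(p_+-p_-)^2}{p},\qquad \mathrm{TV}(p_+,p_-)=\frac{\mathbb E|M|}{2\sqrt{\pi_+\pi_-}}. \tag{2}$$
The AUROC of a score is the $p_+$-mean of a $[0,1]$-valued function whose $p_-$-mean is $1/2$. So it is at most $\frac12+\mathrm{TV}$. The score $\mathbf 1\{M>0\}$ attains $\frac12+\frac12\mathrm{TV}$. Finally, $I/\|\phi\|_\infty\le\mathbb E|M|\le\sqrt I$, and $\|\phi\|_\infty\sqrt{\pi_+\pi_-}=\max(\pi_+,\pi_-)$. ∎

Let $s$ be the information that a feature carries about its own label. The best linear estimator gives a lower bound, and (2) with the convexity of $1/p$ gives an upper bound:
$$\frac{4\pi_+\pi_-\mu^2}{1+4\pi_+\pi_-\mu^2}\le s\le\pi_+\pi_-(e^{4\mu^2}-1).$$
So $s\asymp\mu^2$ for $\mu\le1$. For uniform $\pi$ and a standard normal $\zeta$, we have $s=\mathbb E[\tanh(\mu^2+\mu \zeta)-\tanh(\mu \zeta)]\le\mu^2$.

**Lemma A.1.** *Let $\sigma_0,\dots,\sigma_N$ be labels, each of law $\pi$, with correlations $\rho_{jl}$. Repeated labels are allowed. Given the labels, let $O_1,\dots,O_N$ be independent, with the law of $O_j$ depending only on $\sigma_j$. Let $I_j$ be the information of $O_j$ about $\sigma_j$, and let $I_0$ be that of $(O_1,\dots,O_N)$ about $\sigma_0$.*

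*(a) If $0\le a_j\le I_j$ and $U=\sum_j\rho_{0j}^2a_j>0$, then*
$$I_0\ge\frac{U^2}{U+\sum_{j\ne l}\rho_{0j}\rho_{0l}\rho_{jl}a_ja_l}\ge\frac{U}{1+\sum_ja_j}.$$

*(b) If $I_j\le a$ for all $j\ge1$, then*
$$I_0\le\sum_j\rho_{0j}^2I_j+\min(C_Na^2,\,CNa),$$
*where $C$ depends only on $\pi$, and $C_N$ only on $\pi$ and $N$.*

*(c) Suppose the labels are spins of a zero-field ferromagnetic Ising model, up to signs. Suppose each $O_j$ is symmetric, meaning that an involution of its outcomes exchanges its two conditional laws. Then $I_0\le\sum_j\rho_{0j}^2I_j$.*

*Proof.* Put $M_j=\mathbb E[\phi(\sigma_j)\mid O_j]$, so that $\mathbb E[M_j\mid\sigma_j]=I_j\phi(\sigma_j)$.

(a) By erasing $O_j$ with a suitable probability, we may assume $I_j=a_j$. The statistic $\sum_j\rho_{0j}M_j$ has covariance $U$ with $\phi(\sigma_0)$, and its variance is the first denominator. Cauchy–Schwarz gives the first bound. The second follows from $(\sum_j|\rho_{0j}|a_j)^2\le U\sum_ja_j$.

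(b) Let $\mathbb E^\circ$ denote expectation under the product of the marginals of the $O_j$. Under it, the $M_j$ are independent, centered and bounded. Averaging over the labels only, set
$$Z=\mathbb E_\sigma\prod_j(1+M_j\phi(\sigma_j)),\qquad Y=\mathbb E_\sigma\Big[\phi(\sigma_0)\prod_j(1+M_j\phi(\sigma_j))\Big].$$
Then $I_0=\mathbb E^\circ[Y^2/Z]$, with $0/0=0$, and $|Y|\le\|\phi\|_\infty Z$. Both $R=Z-1$ and $Y-\sum_j\rho_{0j}M_j$ are multilinear in the $M_j$, with no terms of degree below two. Since $1/Z=1-R+R^2/Z$ and $Y^2/Z$ is bounded,
$$Y^2/Z\le Y^2(1-R)+C'_NR^2 .$$
The right side is $\sum_j\rho_{0j}^2M_j^2$ plus monomials in at least two distinct variables. Such a monomial has mean zero if some exponent equals one, and mean $O(a^2)$ otherwise. This gives the error $C_Na^2$.

For the other error, reveal $O_1,O_2,\dots$ in order. Then $I_0$ is the sum of the mean squared increments of the posterior mean of $\phi(\sigma_0)$. Condition on $O_{<j}$. Let $\alpha$ be the conditional probability that $\sigma_j=1$, and let
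$$\beta=\mathbb E[\phi(\sigma_0)\mid\sigma_j=1,O_{<j}]-\mathbb E[\phi(\sigma_0)\mid\sigma_j=-1,O_{<j}].$$
The $j$th increment vanishes if $\alpha\in\{0,1\}$. Otherwise its conditional variance is
$$\beta^2\alpha^2(1-\alpha)^2\int\frac{(p_+-p_-)^2}{\alpha p_++(1-\alpha)p_-}, \tag{3}$$
where $p_\pm$ are the conditional densities of $O_j$. The denominator is at least $\alpha(1-\alpha)p$. So (2) bounds (3) by $CI_j$, and $I_0\le CNa$.

(c) By symmetry, the integral in (3) is unchanged when $\alpha$ is replaced by $1-\alpha$. Average the two versions and use
$$(\alpha p_++(1-\alpha)p_-)\,((1-\alpha)p_++\alpha p_-)\ge\alpha(1-\alpha)(p_++p_-)^2 .$$
This bounds (3) by $\beta^2\alpha(1-\alpha)I_j\le\beta^2I_j/4$.

Changing signs does not affect the claim, so assume the model is ferromagnetic. Conditioning on $O_{<j}$ adds external fields. We use Theorem 1.1 of Ding et al. (2023) in the following case: in a finite ferromagnetic Ising model with arbitrary fields in $[-\infty,\infty]$, finite at $j$, the difference $\mathbb E[\sigma_0\mid\sigma_j=1]-\mathbb E[\sigma_0\mid\sigma_j=-1]$ is at most its value at zero field. That value is $2\rho_{0j}$. The difference is nonnegative by the FKG inequality. So $0\le\beta\le2\rho_{0j}$, and summing the increments proves (c). ∎

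### A.2 What a Lag-$W$ GNN Can See

**The exploration.** Fix a radius $\ell$. The *block* with center $i$ and time $\tau$ is the radius-$\ell$ ball around $i$ in $G_\tau$. Each of its nodes $j$ has a *current leg* $(j,\tau)$ and a *next leg* $(j,\tau+1)$. These carry the corresponding labels and features.

We grow a tree of blocks. Each block has an *entry leg* and a *slack* $k\in\{0,\dots,W\}$. The root has center $o$, time $t$, entry leg $(o,t+1)$ and slack $0$. A block of time $\tau$ and slack $k$ has two kinds of children.

- *Backward steps.* Each current leg $(j,\tau)$ other than the entry leg enters the block with center $j$, time $\tau-1$ and slack $k'=\min(k+1,W)$.
- *Forward steps.* If $k\ge1$, each next leg $(j,\tau+1)$ other than the entry leg enters the block with center $j$, time $\tau+1$ and slack $k-1$.

Call these legs *open*. The exploration records its blocks and the features on their open legs. Blocks of negative time are omitted. The *deadline* of a block is its time plus its slack. A forward step preserves the deadline $\delta$, and a backward step to time $\tau$ changes it to $\min(\delta,\tau+W)$.

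**The limit tree.** Its root block is a labeled copy of $\mathcal N_\ell$. Behind an open leg with label $\sigma$ we attach an independent copy. This copy is conditioned on $v_o=\sigma$ for a backward step, and on $u_o=\sigma$ for a forward step. Times may be negative.

**Lemma A.2.** *Let $t_n-\tau_n$ be constant, and suppose the positive fraction at time $\tau_n$ tends to $\pi_+$ in probability. Then the labeled exploration from time $t_n$, restricted to a fixed depth and to times at least $\tau_n$, converges in total variation to the same part of the limit tree, once node names are removed. This also holds, in probability, conditionally on the class sizes at those times.*

*Proof.* By (A2), (A3) and induction, the positive fraction converges at each of these times. So does the empirical law of the labeled balls in each snapshot.

Condition on the isomorphism classes of the triples $(G_\tau,y_\tau,y_{\tau+1})$. These determine the class sizes. By (A1), the process is obtained by gluing fixed representatives of consecutive classes along independent uniform label-preserving bijections. Each exploration step therefore picks a uniform unmatched vertex with the required label in the adjacent snapshot.

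The number of vertices within distance $2\ell$ of earlier blocks is tight. So with probability $1-o(1)$ the new block avoids all earlier blocks of the same time, and its law tends to the conditioned law of $\mathcal N_\ell$.

This argument applies to any fixed depth, and also when slack is ignored. Following each node through the whole time interval then shows that, with probability $1-o(1)$, a node recurs only along its own chain of legs. ∎

**Lemma A.3.** *Fix $W$ and $L$, and let $\ell=(W+1)L+1$.*

*(a) Let $I$ be the supremum, over depths, of the information in the limit tree about the root's entry leg. For every $t$,*
$$\limsup_nA_n(t;W,L,\mu)\le\tfrac12+\sqrt{I/(4\pi_+\pi_-)} .$$

*(b) Suppose the model is stable, and fix $m$. Then the same bound holds for $\limsup_n\sup_{t\ge m+W}A_n$, provided the tree is stopped at the legs of time $t-m$ and their labels are revealed.*

*Proof.* Let $t_0=0$ in (a) and $t_0=t-m$ in (b). Let $\mathcal R$ be the exploration, with node names, restricted to times at least $t_0-W$ and to at most $LW(t-t_0+1)$ forward steps per branch. It has bounded depth.

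*Step 1: the score is determined by $\mathcal R$ and the states before step $t_0$.* Unroll the computation over steps $t_0,\dots,t$. A message reaches $o$ along a *chain* $o=j_0,j_1,\dots,j_e$. The $a$th edge of the chain lies in some $G_{\tau_a}$ and is used at a step $c_a\in[\tau_a,\tau_a+W]$, where $t\ge c_1\ge\dots\ge c_e\ge t_0$. At most $L$ edges are used per step, so at most $(W+1)L$ come from any one snapshot.

Call $c_e$ the *clock* of the chain. The empty chain has clock $t$. The endpoint contributes its state before step $t_0$, and its features and neighbor lists up to the clock. Erasing a loop keeps the endpoint and does not lower the clock. So it suffices to treat self-avoiding chains.

Consider such a chain with endpoint $j$ and clock $c$. We claim that, for each $\tau\ge0$ in $[t_0-W,c]$, some block of time $\tau$ has these three properties:

- its deadline is at least $\min(c,\tau+W)$;
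- its center is on the chain;
- its center is within distance $e_\tau$ of $j$, where $e_\tau$ counts the chain's edges from $G_\tau$.

For the empty chain, take backward steps along $o$. Now extend a chain to a new node $j'$, by an edge of $G_{\tau'}$ used at step $c'\le c$. The block already found at time $\tau'$ contains $j'$, is not centered at $j'$, and has deadline at least $c'$. It serves for time $\tau'$. Backward steps along $j'$ give the blocks for earlier times. At most $W$ forward steps along $j'$ give those for times up to $c'$. This proves the claim.

A chain has at most $L(t-t_0+1)$ edges, so these blocks lie in $\mathcal R$. Since $e_\tau<\ell$, they contain the required neighbor lists. Each leg $(j,\tau)$ is open in its block or in the parent of that block, so its feature is recorded.

*Step 2: names and history add nothing.* In (a), the initial states are the names. The process is exchangeable, so removing the names from $\mathcal R$ does not change the posterior of $y_{t+1}(o)$.

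In (b), give the predictor the whole history $\mathcal H=(y_{\le t_0},G_{<t_0},x_{<t_0})$. This determines the states before step $t_0$. Given $o$, the event that $\mathcal R$ has specified blocks is the intersection of two events. One is determined by $\mathcal H$. The other specifies certain balls in snapshots of time at least $t_0$.

Consider the joint density, given $\mathcal H$, of the second event, the recorded features from time $t_0$ on, and $y_{t+1}(o)$. By (A1) it depends on $\mathcal H$ only through $y_{t_0}$. By equivariance it depends only on the number $K$ of positive labels at time $t_0$ and on the time-$t_0$ labels of the nodes in those balls. These labels sit on legs of $\mathcal R$, because backward steps are unrestricted. So the posterior is a function of $K$ and of the nameless $\mathcal R$ with its time-$t_0$ labels.

*Step 3: passing to the limit.* By Lemma A.2, the joint law of these observations and the target converges in total variation to its law in the limit tree, asymptotically independently of $K$. In the tree, everything behind a revealed leg is irrelevant given the label of that leg. The AUROC is at most $\frac12+\mathrm{TV}$, and (2) completes the proof. ∎

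### A.3 The Growth Rate of the Exploration

A block of slack $k$ has type $P_k$ if it is entered through a next leg, where $0\le k\le W$. It has type $F_k$ if it is entered through a current leg, where $0\le k<W$. The root has type $P_0$.

Weight each child by the squared correlation between the parent's entry leg and the child's entry leg. With $\ell=\infty$, the expected total weights form a nonnegative matrix $T$:
$$\begin{aligned}(Tz)(P_k)&=D\,z(P_{k'})+S_1\,z(F_{k-1}),\\ (Tz)(F_k)&=S_0\,z(P_{k'})+D\,z(F_{k-1}).\end{aligned} \tag{4}$$
Here $k'=\min(k+1,W)$ and $z(F_{-1})=0$.

The last coefficient uses the identity $\mathbb E\sum_j\rho(u_o,v_j)^2=D$. To see it, recall that local limits of finite labeled graphs obey the mass transport principle (Aldous and Lyons, 2007). This says that the measure $\mathbb E\sum_j$ on doubly rooted labeled graphs is invariant under exchanging the roots. Under this measure, $\rho(v_o,u_j)$ is the conditional expectation of $\phi(v_o)\phi(u_j)$ given the unlabeled doubly rooted graph. Exchanging the roots turns it into $\rho(u_o,v_j)$.

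**Lemma A.4.** *The spectral radius of $T$ is below $1$ if $\Lambda_W<1$, and above $1$ if $\Lambda_W>1$.*

*Proof.* A nonnegative matrix $T$ has spectral radius below $1$ exactly when all leading principal minors of $\mathrm{Id}-T$ are positive (Berman and Plemmons, 1994, Chapter 6). Equivalently, all pivots in Gaussian elimination are positive.

Eliminate the variables of $z=Tz$ in the order $P_0,F_0,P_1,\dots,F_{W-1},P_W$. We show by induction that $S_1z(F_{k-1})=r_kz(P_k)$ on reaching $P_k$. This holds for $k=0$. For $k<W$, the row of $P_k$ becomes $(1-r_k)z(P_k)=Dz(P_{k+1})$. The row of $F_k$ then has pivot $1$ and gives
$$S_1z(F_k)=S^2z(P_{k+1})+Dr_kz(P_k)=r_{k+1}z(P_{k+1}).$$
The last pivot is $1-D-r_W$. So all pivots are positive exactly when $\Lambda_W<1$.

Now let $\Lambda_W>1$. For $D>0$, the map $(D,S)\mapsto\Lambda_W\in[0,\infty]$ is continuous. So the inequality persists after dividing $D,S_0,S_1$ by some $\theta>1$. Then $T/\theta$ has spectral radius at least $1$. ∎

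We also prove the last assertion of Theorem 3.3. If $D+S<1$, induction in (1) gives $r_W\le S$, so $\Lambda_W<1$. Conversely, suppose $\Lambda_W\le1$ for all $W$. Then $r_W$ increases to a fixed point $r\le1-D$ of (1). With $\xi=1-r>0$, the fixed point equation reads
$$S^2=1+D^2-\xi-D^2/\xi\le(1-D)^2 .$$
Hence $D+S\le1$.

### A.4 Proofs of Theorem 3.3 and Corollary 3.5

In the limit tree, the observations behind different legs of a block are independent given its labels. By (A3), each leg has law $\pi$ given the block's graph. So we may apply Lemma A.1 conditionally on that graph and then average.

**Part 1.** Take $\ell$ as in Lemma A.3. For each block, also reveal the whole graph $\mathbb G$ from which it was cut. Let $z_q$ be the vector, indexed by type, of the information in a depth-$q$ tree about its entry leg. Thus $z_0=0$.

Each open leg supplies a feature and a subtree, so a block has at most $N=4|\mathcal N_\ell|$ observations. Take $C_N$ increasing in $N$. Lemma A.1(b) gives
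$$z_{q+1}\le T(z_q+s\mathbf 1)+a\,\omega(a)\mathbf 1,\qquad a=\max(s,\|z_q\|_\infty),$$
where $\omega(a)=\mathbb E\min(C_Na,CN)$. By dominated convergence, $\omega(a)\to0$ as $a\to0$.

By Lemma A.4, the vector $g=\sum_{q\ge0}T^q\mathbf 1$ is finite. It satisfies $g\ge\mathbf 1$ and $Tg=g-\mathbf 1$. Put $B=\max(1,2\|T\mathbf 1\|_\infty)$. If $z_q\le Bsg$, then
$$z_{q+1}\le Bsg-\tfrac12Bs\mathbf 1+Bs\|g\|_\infty\,\omega(Bs\|g\|_\infty)\mathbf 1 .$$
For small $s$ the right side is at most $Bsg$. Hence $\sup_qz_q(P_0)=O(\mu^2)$ for small $\mu$, and Lemma A.3(a) gives the bound. Larger $\mu$ is covered by increasing $C$.

**Part 2.** Let $\rho_\ell$ denote correlation given only the unlabeled ball $\mathcal N_\ell$. Form a matrix $T'$ by replacing each coefficient $\mathbb E\sum_j\rho^2$ in (4) with
$$\mathbb E\,\frac{\sum_{j\in\mathcal N_\ell}\rho_\ell^2}{1+2\epsilon|\mathcal N_\ell|},$$
again omitting $j=o$ in the static sums. As $\epsilon\to0$ and then $\ell\to\infty$, these coefficients tend to those of $T$. The lower limit follows from martingale convergence and Fatou's lemma, and the upper limit from Jensen's inequality.

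By Lemma A.4, we can fix $\ell$ and $\epsilon$ so that $T'$ has spectral radius $\theta>1$ and the coefficients replacing $D$ are positive. Let $g\ge0$ satisfy $T'g=\theta g$ and $\|g\|_\infty=1$.

We check that $g(P_0)>0$. If $g$ vanished on every $P_k$, the second line of (4) would make it vanish on every $F_k$. So $g(P_k)>0$ for some $k$, and the first line carries positivity down to $P_0$.

Suppose each open leg of a block carries an observation with information at least $a$ times the value of $g$ at the child's type, where $a\le\epsilon$. By Lemma A.1(a), the block then has information at least $a\theta$ times the value of $g$ at its own type. At the deepest legs use the features, which allow $a=\min(s,\epsilon)$. After $q=O(\log(2/\mu))$ levels, the root has information at least $\epsilon g(P_0)$. This number does not depend on $\mu$.

It remains to implement the predictor. Let every node forward all it knows in each round. The edges of a block are usable at the step equal to its deadline, and the features on its open legs exist by then. Deadlines do not increase away from the root. So with $L=q(\ell+1)$, node $o$ knows the depth-$q$ exploration at the end of step $t$. It outputs the binary score of Lemma 3.1, computed for the limit tree. Lemma A.2 gives the claim with $c=\epsilon g(P_0)/4$. ∎

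**Corollary 3.5.** With $W=0$ and $L=1$, a chain uses at most one edge per snapshot. The computation therefore reads only the star formed by the center of each block and its neighbors. Conversely, one round per step collects these stars.

Repeat both arguments with stars as blocks, conditioning only on the star. The matrix $T$ becomes the scalar
$$\mathrm{Corr}(v_o,u_o)^2+d\,\mathrm{Corr}(v_o,u_j)^2,$$
where $j$ is a uniform neighbor. This is the stated quantity. ∎

### A.5 Proof of Theorem 3.4

Let $\chi=\sum_{q\ge1}(T^q\mathbf 1)(P_0)$, which is finite by Lemma A.4. Reveal the graph $\mathbb G$ of every block as before. All observations are symmetric under negating the features and the revealed labels. So Lemma A.1(c) applies at every block.

Iterate it over the stopped tree of Lemma A.3(b). The open legs at depth $q$ have expected total weight at most $(T^q\mathbf 1)(P_0)$. Each feature has information $s\le\mu^2$. Each revealed label has information $1$ and lies at depth greater than $m$. Therefore
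$$I\le\mu^2\chi+\sum_{q>m}(T^q\mathbf 1)(P_0).$$
Without revealed labels, the second term is absent.

Apply Lemma A.3(a) to the finitely many $t<m+W$, and Lemma A.3(b) to all other $t$. Then let $m\to\infty$. ∎

### A.6 Proofs for Section 4

**Corollary 4.1.** The local limit is a Poisson($d$) Galton–Watson tree. The labels $u$ are broadcast along its edges with correlation $\lambda$, and each $v_j$ is attached to $u_j$ with correlation $\eta$. This is an Ising model on a tree, so it is attractive. The labels of different nodes are independent, so it is stable.

Generation $q$ has $d^q$ vertices on average, and $\rho(u_o,u_j)=\lambda^q$ for each of them. Thus
$$D=\frac{\eta^2}{1-\kappa},\qquad S_0=\frac{\kappa}{1-\kappa},\qquad S_1=\frac{\eta^4\kappa}{1-\kappa},\qquad S=\frac{\eta^2\kappa}{1-\kappa}.$$
The function $\Lambda_W$ is continuous in $\kappa$ and strictly increasing while finite. So it crosses $1$ at a unique $\kappa_W$. For $\kappa>0$ it is also strictly increasing in $W$ while finite, so $\kappa_W$ strictly decreases. The equation $D=1$ gives $\kappa_0$. By the last assertion of Theorem 3.3, the equation $D+S=1$ gives the limit.

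For the scaling limit, fix $z\in(0,1)$ and set $\kappa=(1+z^2)\gamma$. Then
$$1-D=(1-z^2)\gamma+O(\gamma^2),\qquad S=(1+z^2)\gamma+O(\gamma^2).$$
While $r_k/\gamma$ stays bounded, (1) is an Euler scheme for it, with step $\gamma$ and local error $O(\gamma^2)$. The limiting equation is
$$\psi'=(\psi-(1-z^2))^2+4z^2,\qquad\psi(0)=0 .$$
The condition $\Lambda_W>1$ reads $r_W/\gamma>1-z^2+O(\gamma)$. The increasing function $\psi$ reaches $1-z^2$ at time
$$w(z)=\frac1{2z}\arctan\frac{1-z^2}{2z}=\frac{\pi/4-\arctan z}{z}.$$
So for small $\gamma$, the ratio $\kappa_W/\gamma$ is below $1+z^2$ if $w>w(z)$, and above it if $w<w(z)$. The function $w(z)$ decreases from $\infty$ to $0$ on $(0,1)$. Together with $\kappa_W\le\kappa_0\sim2\gamma$, this proves the claim. ∎

**Theorem 4.2.** Let $N$ be large, and set $\eta=1-\varepsilon$ and $\lambda=\sqrt{\varepsilon/N}$. Let $\pi$ be uniform, and let $n$ run over multiples of $N+1$.

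*The model.* Arrange $n$ seats into disjoint stars with $N$ leaves each. One step proceeds as follows.

1. Draw a uniform hidden sign for each star. Label each of its seats with that sign times an independent sign of mean $\sqrt\lambda$.
2. Flip a uniformly chosen smallest set of seats so that the class sizes match those of $y_t$.
3. Seat the nodes by a uniform label-preserving bijection. This defines $G_t$.
4. Each node takes the current label of its hub times an independent sign of mean $\eta$.

Assumption (A1) is clear. When the classes are asymptotically balanced, step 2 flips $o(n)$ seats. So (A2) and (A3) hold, and the limit is a single star. With its hidden sign included, this limit is an Ising model on a tree, so it is attractive.

For stability, let $\bar y_t$ be the mean label. Given the multiset of labels in each star, the hub labels are independent uniform picks from these multisets. Hence $\mathbb E[\bar y_{t+1}\mid y_t]=\eta\bar y_t$ and $\mathrm{Var}(\bar y_{t+1}\mid y_t)\le(N+1)/n$. It follows that $\sup_t\mathbb E\,\bar y_t^2=O(1/n)$.

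*Lag 0.* We have
$$D=\eta^2(1+N\lambda^2)=(1-\varepsilon)^2(1+\varepsilon)<1,$$
so Theorem 3.4 applies.

*Lag 1.* Take $\ell=2$, and use only the branches of the exploration that alternate between times $t$ and $t-1$. Suppose $N$ observations each have information at least $a$, and all correlations equal $\rho>0$. Lemma A.1(a) then gives
$$\frac1{I_0}\le\frac1{N\rho^2a}+\frac1\rho .$$
Apply this to the $N$ other current legs of a time-$t$ block, with $\rho=\lambda$. Then apply it to the $N$ other next legs of a time-$(t-1)$ block, with $\rho=\eta^2$. These two levels turn information $f$ into information $f'$, where
$$\frac1{f'}\le\frac{1}{N\varepsilon\eta^4}\cdot\frac1f+\frac1{\eta^4\sqrt{N\varepsilon}}+\frac1{\eta^2}.$$
For large $N$, depending only on $\varepsilon$, this affine map is a contraction with fixed point below $\eta^{-3}$. Starting from $f=s>0$, finitely many levels therefore give $f\ge\eta^3$.

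In the root block, use this observation on the hub's current leg. The information about $y_{t+1}(o)$ is then at least $\eta^2f\ge\eta^5\ge1-5\varepsilon$. By Lemma 3.1, the AUROC in the limit tree is at least $1-\frac52\varepsilon$. The predictor is implemented at lag $1$ as in Appendix A.4. Stability and Lemma A.2 make the convergence uniform over $t\ge1$. ∎
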